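\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Cfull}{C_{\mathrm{full}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Variance Reduction Under Random Delays:\\ Recovering the Optimal Serial Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of an average of $n$ smooth convex functions that are partitioned among $m$ asynchronous machines. When work times are memoryless, gradients arrive with mean delay $m$. The best known asynchronous method needs $\tilde O((n+\sqrt m\,\kappa)\log(1/\eps))$ messages, where $\kappa$ is the condition number, and synchronous methods keep the optimal serial rate only up to $m\approx\sqrt n$. We show that, with two gradient evaluations per message, the optimal serial rate $O((n+\sqrt{n\kappa})\log(1/\eps))$ is attainable for every $m\le n/\log^4 n$, and within a factor $\log^2 n$ for every $m\le n$. When the data is shared, the same scheme is optimal up to $\log^2 n$ among zero-respecting methods, for every delay distribution and every set of machine speeds, and it needs to know neither.
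\end{abstract}

\section{Introduction}
Many learning problems amount to minimizing an average of $n$ smooth convex losses. On a single machine their complexity is settled: $O((n+\sqrt{n\kappa})\log(1/\eps))$ gradient evaluations suffice, and this rate cannot be improved \citep{allenzhu2018,woodworth2016}. Large training sets, however, are often spread over $m$ machines that work asynchronously. A gradient then reaches the server about $m$ updates after the point at which it was computed was sent out.

It is natural to ask how many machines can be used before this staleness raises the total amount of work. If every delay equals $m$, then order $m\sqrt\kappa$ updates are necessary \citep{arjevani2020}, so the answer is about $\sqrt n$. Synchronous mini-batching reaches this threshold \citep{allenzhu2018}.

Random delays can be less harmful than fixed ones. \citet{glasgow2022} studied partitioned data with exponentially distributed work times. They proved that an asynchronous version of SAGA, called ADSAGA, needs $\tilde O((n+\sqrt m\,\kappa)\log(1/\eps))$ updates, so the mean delay enters only through its square root.

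These results leave the optimal complexity under random delays open. \textbf{(i)} In the ADSAGA bound the delay still multiplies the condition number. \textbf{(ii)} The accelerated bounds lose a polynomial factor once $m\gg\sqrt n$. \textbf{(iii)} Even with shared data, it is not known, to our knowledge, which property of the delays determines the complexity of convex finite sums. We address all three points with one scheme.

\textbf{Contributions:}
\begin{itemize}
\item We give an accelerated variance-reduced method that uses only $\tilde O(\sqrt{\kappa/b})$ batches of size $b$, \emph{simultaneously for all} $b=1,4,16,\dots$ below $n$, together with $\tilde O(1+\sqrt{\kappa/n})$ full gradients. Most of its steps therefore wait only for the few quickest responses.
\item In the delay model of \citet{glasgow2022}, with two gradient evaluations per message, the method has the \emph{optimal serial complexity for all $m\le n/\log^4 n$}. It is within $\log^2 n$ of optimal even when each machine holds a single function. With one evaluation per message it is within $\log n$ of optimal for $m\le n^{3/4}$. See Table~\ref{tab}.
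\item For shared data we determine the optimal time of zero-respecting methods up to a factor $\log^2 n$, for every delay distribution and every set of fixed machine speeds. The coefficient of $\sqrt\kappa$ is $\max_{b\le n}D(b)/\sqrt b$, where $D(b)$ is the time needed to collect $b$ fresh gradients.
\item All upper bounds allow constraints and proximal terms, and extend to objectives that are not strongly convex.
\end{itemize}
The method queries gradients at running averages, and it averages \emph{at every dyadic time scale at once}. Its proximal steps are anchored at the same scales. Each scale then contributes negative terms to the analysis, and these pay for the error of a gradient estimate that is reused over that length of time.

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\hline
Method & Messages, divided by $\log(1/\eps)$ & At $m=n$, $\kappa\ge n$\\
\hline
ADSAGA \citep{glasgow2022} & $\tilde O(n+\sqrt m\,\kappa)$ & $\tilde O(\sqrt n\,\kappa)$\\
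Katyusha, batch $m$ \citep{allenzhu2018} & $\tilde O(n+\sqrt{n\kappa}+m\sqrt\kappa)$ & $\tilde O(n\sqrt\kappa)$\\
This paper, one gradient per message & $\tilde O(n+\sqrt{n\kappa}+m^{2/3}\sqrt\kappa)$ & $\tilde O(n^{2/3}\sqrt\kappa)$\\
This paper, two gradients per message & $\tilde O(n+\sqrt{n\kappa})$ & $\tilde O(\sqrt{n\kappa})$\\
Lower bound without delays, $\kappa\gtrsim n$ & $\Omega(\sqrt{n\kappa})$ & $\Omega(\sqrt{n\kappa})$\\
\hline
\end{tabular}
\caption{Partitioned data on $m\le n$ machines with memoryless work times.}\label{tab}
\end{table}

\subsection{Related Work}
Methods such as SAG \citep{schmidt2017} store old gradients and can be analyzed as delayed methods \citep{zhu2026}. In those methods each new gradient is still computed at the current iterate, whereas here new gradients are already stale on arrival. Linear rates under such delays are known for partitioned data \citep{gurbuzbalaban2017,mishchenko2018} and for shared data \citep{leblond2018}. Without sparsity assumptions, the delay multiplies the condition number in these bounds.

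\citet{tyurin2023} introduced optimal time complexities for machines of different speeds, and \citet{tyurin2024} obtained them for large nonconvex finite sums. Both works, like \citet{attia2025}, collect a batch at the current point and discard outdated responses. We collect batches in the same way. Our contribution is the optimization method that consumes them, which uses many batch sizes within a single run.

Several ingredients of that method are known. Querying at running averages is the anytime online-to-batch conversion \citep{cutkosky2019,kavis2019}, and \citet{joulani2020} retain its negative Bregman terms. \citet{aviv2021} combined the conversion with optimism to cope with stale gradients, for shared data and bounded variance. With a single level, our update is the gradient extrapolation method of \citet{lan2018}. Mixing one snapshot into the query point is the negative momentum of \citet{allenzhu2018}, and a proximal step with two centers appears in gradient sliding \citep{lan2016}. Nested and tree-shaped gradient estimators were used by \citet{zhou2018} for nonconvex problems and by \citet{asi2021} for private optimization. What is new is the dyadic averaging of both sequences, which lets a tree estimator be accelerated with batches of size only $4^\ell$ at level $\ell$.

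Section~\ref{sec:setting} sets up the problem and Section~\ref{sec:scheme} presents the method. Sections~\ref{sec:dist} and~\ref{sec:shared} apply it to partitioned and to shared data. The appendices contain the full proofs.

\section{Problem Formulation}\label{sec:setting}
For $n\ge2$ we consider
\[
\min_{x\in\R^d}F(x):=f(x)+\psi(x),\qquad f:=\frac1n\sum_{i=1}^n f_i .
\]
Let $x^*$ be a minimizer and $F^*=F(x^*)$. We are given a starting point whose excess loss is at most $\Delta$, and a target $\eps<\Delta$. The goal is a point $\hat x$ with $\E F(\hat x)-F^*\le\eps$. Our assumptions are the following.
\begin{enumerate}
\item Smooth components. Each $f_i$ is convex with an $L$-Lipschitz gradient.
\item Simple regularizer. The function $\psi$ is proper, closed and convex, and the server can compute its proximal map.
\item Either $F$ is $\mu$-strongly convex, in which case $\kappa:=L/\mu$, or the domain of $\psi$ has diameter at most $R$. We call the latter the convex case.
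\end{enumerate}
No bound depends on $d$, and all proofs hold in a Hilbert space.

A server hands out \emph{jobs}. A job consists of an index $i$ and two points $x,x'$, all fixed when the job starts. When the job ends, it delivers $\nabla f_i(x)$ and $\nabla f_i(x')$. Job durations are independent of job contents. We also treat jobs that contain only one point.

\textbf{Partitioned data with memoryless delays.}
Here $m$ divides $n$, and each of $m$ machines holds its own $n/m$ components. At each \emph{iteration} one machine, chosen uniformly and independently of the past, \emph{reports}: it delivers its pending job and receives a new job on one of its own components. A machine cannot be reached between its reports. This is the delay model of \citet{glasgow2022} with equal rates; Remark~\ref{rem:rates} covers unequal rates. It arises when work times are independent and exponential. Every job has a geometric delay with mean $m$.

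\textbf{Shared data.}
Here any job may use any index. We consider two timing models.
\begin{itemize}
\item \emph{Random delays.} One job starts at each integer time $t$ and is delivered at time $t+\tau_t$. The $\tau_t$ are i.i.d.\ copies of an arbitrary positive integer random variable $\tau$. Put $N(t)=\sum_{k=1}^{\lfloor t\rfloor}\Pr(\tau\le k)$.
\item \emph{Fixed speeds} \citep{tyurin2023}. Machine $j\in[m]$ runs one job at a time and needs time $\tau_j>0$ for it. Put $N(t)=\sum_{j}\lfloor t/\tau_j\rfloor$.
\end{itemize}
In both models $N(t)$ is the expected number of jobs that fit in a window of length $t$. Define
\begin{equation}\label{eq:D}
D(b):=\min\{t:N(t)\ge b\},\qquad \Lambda:=\max_{b\in[n]}\frac{D(b)}{\sqrt b}.
\end{equation}
The function $N$ is superadditive, so $D(kb)\le kD(b)$ for every integer $k\ge1$.

\paragraph{Preliminaries}
Let $B(y,x)=f(y)-f(x)-\ip{\nabla f(x)}{y-x}$. Applying \citet[Theorem 2.1.5]{nesterov2004} to each component and averaging gives
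\begin{equation}\label{eq:coco}
\|\nabla f(x)-\nabla f(y)\|^2\le\frac1n\sum_{i=1}^n\|\nabla f_i(x)-\nabla f_i(y)\|^2\le 2L\,B(y,x).
\end{equation}
Our method interacts with the machines only through the following two operations.

\begin{definition}\label{def:req}
\textit{Requests.} A \emph{full request} at $x$ returns $\nabla f(x)$. A \emph{$b$-request} at $(x,x')$ returns a random vector $v$ such that, conditionally on the past,
\[
\E v=\nabla f(x)-\nabla f(x'),\qquad
\E\|v-\E v\|^2\le\frac1{bn}\sum_{i=1}^n\|\nabla f_i(x)-\nabla f_i(x')\|^2 .
\]
\end{definition}

\textbf{Notations.} We write $[n]=\{1,\dots,n\}$, and $\tilde O$ hides logarithmic factors. To state the strongly convex and convex cases together, we put
\[
S:=\lceil\log_2(\Delta/\eps)\rceil,\qquad
K:=\begin{cases}S\sqrt\kappa&\text{in the strongly convex case,}\\ 3\sqrt{LR^2/\eps}&\text{in the convex case.}\end{cases}
\]

\section{A Multi-Scale Averaging Scheme}\label{sec:scheme}
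Under memoryless delays, about $t^2/m$ jobs both start and finish within a window of $t\le m$ iterations. A batch of $b\le m$ fresh gradients therefore costs about $\sqrt{mb}$ iterations. To spend $\tilde O(\sqrt{m\kappa})$ iterations on such batches, we can afford only $\tilde O(\sqrt{\kappa/b})$ of size $b$.

The usual accelerated methods exceed this budget. With one batch size $b$ and a full gradient every $k$ steps, their analysis requires about $\sqrt{\kappa(1+k/b)}$ steps, each costing at least about $\sqrt{mb}+n/k$. However $b$ and $k$ are tuned, the product is at least of order $(mn)^{1/3}\sqrt\kappa$. This is larger than $\sqrt{n\kappa}$ as soon as $m>\sqrt n$.

Section~\ref{sec:run} describes a method with many batch sizes, and Section~\ref{sec:restart} counts its requests.

\subsection{A Single Run}\label{sec:run}
Fix a height $H\ge0$ and positive weights with
\begin{equation}\label{eq:w}
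w_0=1,\qquad w_{\ell+1}\le\tfrac43w_\ell .
\end{equation}
Define
\[
W_\ell=w_0+\dots+w_\ell,\qquad q_\ell=2^\ell/w_\ell,\qquad b_\ell=\lceil q_\ell^2\rceil .
\]
The main example is $w_\ell\equiv1$, for which $b_\ell=4^\ell$. The \emph{level} $\nu(t)$ of step $t$ is the largest $\ell\le H$ such that $2^\ell$ divides $t$. If $\nu(t)<H$, the \emph{parent} of $t$ is $\pi(t)=t-2^{\nu(t)}$.

Algorithm~\ref{alg} maintains proximal iterates $z_t$, query points $x_t$ and gradient estimates $g_t$. A step of level $\nu$ looks back $1,2,4,\dots,2^\nu$ steps in both $z$ and $x$. Each step costs one proximal map, and the server stores $O(H+1)$ vectors.

\begin{algorithm}[t]
\caption{Multi-Scale Averaging}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} $x_0\in\operatorname{dom}\psi$, height $H$, weights $\{w_\ell\}$, parameters $\alpha,\beta>0$, a multiple $T$ of $2^H$
\State $z_0\gets x_0$, \quad $g_0\gets\nabla f(x_0)$ by a full request, \quad $g_{-1}\gets g_0$
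\For{$t=1$ \textbf{to} $T$}
\State $z_t\gets\argmin_z\Big\{\ip{2g_{t-1}-g_{t-2}}{z}+\psi(z)+\frac\beta2\sum_{\ell=0}^{\nu(t)}w_\ell\|z-z_{t-2^\ell}\|^2\Big\}$
\State $x_t\gets\Big(z_t+\alpha\sum_{\ell=0}^{\nu(t)}w_\ell\,x_{t-2^\ell}\Big)\Big/\big(1+\alpha W_{\nu(t)}\big)$
\If{$\nu(t)=H$}
\State $g_t\gets\nabla f(x_t)$ by a full request
\Else
\State get $v_t$ from a $b_{\nu(t)}$-request at $(x_t,x_{\pi(t)})$, and set $g_t\gets g_{\pi(t)}+v_t$
\EndIf
\EndFor
\State \textbf{return} $\hat x=\frac1T\sum_{t=1}^Tx_t$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:run}
Suppose that Assumptions 1 and 2 hold, the weights satisfy \eqref{eq:w}, and $\alpha\beta\ge14L$. Then Algorithm~\ref{alg} satisfies
\[
\E F(\hat x)-F^*\le\frac{W_H}{T}\Big(\alpha\,(F(x_0)-F^*)+\frac\beta2\|x_0-x^*\|^2\Big).
\]
\end{theorem}

The levels enter only through the sum $W_H$. In particular, the bound does not lose a constant factor per level.

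\begin{proof}[Proof Sketch]
Both updates telescope separately at each level. They leave the negative terms $-\alpha\cB$ and $-\frac\beta2\cZ$, where
\begin{equation}\label{eq:BZ}
\cB=\sum_{t=1}^T\sum_{\ell=0}^{\nu(t)}w_\ell\,B(x_{t-2^\ell},x_t),\qquad
\cZ=\sum_{t=1}^T\sum_{\ell=0}^{\nu(t)}w_\ell\|z_t-z_{t-2^\ell}\|^2 .
\end{equation}
The sampling error of a level-$\ell$ request stays in $g_t$ for $2^\ell$ steps, and the iterates become correlated with it. Summation by parts along the tree expresses this correlation through the increments $z_t-z_{\pi(t)}$, which $\cZ$ controls. For unit weights, what remains is $4^\ell/\beta$ times the variance of the request. By \eqref{eq:coco} that variance is at most $2L\,B(x_{\pi(t)},x_t)/4^\ell$, so $\alpha\cB$ absorbs it. See Appendix~\ref{app:run}.
\end{proof}

\subsection{The Restarted Method}\label{sec:restart}
Let $\bar H$ be the least $\ell$ with $q_\ell^2\ge n$, and let $\bar W=W_{\bar H}$. The \emph{restarted method} runs Algorithm~\ref{alg} for $S$ stages, each starting from the previous output. For stage $s$ put $\delta_s=2^{1-s}\Delta$. Let $\kappa_s=\kappa$ in the strongly convex case and $\kappa_s=LR^2/(2\delta_s)$ in the convex case. The stage uses
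\begin{gather*}
\alpha=4\sqrt{\kappa_s},\qquad\beta=4L/\sqrt{\kappa_s},\\
T=\min\{2^k:k\ge0,\ 2^k\ge16\bar W\sqrt{\kappa_s}\},\qquad H=\min\{\bar H,\log_2T\}.
\end{gather*}

\begin{theorem}\label{thm:cost}
The restarted method outputs $\hat x$ with $\E F(\hat x)-F^*\le\eps$. For each $\ell<\bar H$ it makes at most $16\bar WK2^{-\ell}$ requests of level $\ell$ and size $b_\ell$. It also makes at most $2S+32\bar WK2^{-\bar H}$ full requests.

Consequently, if $b$-requests and full requests have conditional expected cost at most $C(b)$ and $\Cfull$, the expected total cost is at most
\begin{equation}\label{eq:cost}
2S\,\Cfull+32\bar WK\Big(\sum_{\ell<\bar H}\frac{C(b_\ell)}{2^\ell}+\frac{\Cfull}{2^{\bar H}}\Big).
\end{equation}
\end{theorem}

For unit weights $\bar W=O(\log n)$ and $2^\ell=\sqrt{b_\ell}$. The method then uses $O(K\log n/\sqrt b)$ batches of size $b$, which is the budget we set. The proof is in Appendix~\ref{app:cost}.

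\section{Partitioned Data with Memoryless Delays}\label{sec:dist}
To serve a $b$-request with $b\le m/8$, the server gives each reporting machine the pair $(x,x')$ and a random local index. It then averages the gradient differences from the first $b$ distinct machines that answer. By memorylessness these machines form a uniformly random subset, regardless of earlier requests. Larger requests are split into smaller ones.

\begin{theorem}\label{thm:dist}
Consider partitioned data with memoryless delays and any $m\le n$. With $w_\ell=\max\{1,(4^\ell/m)^{1/6}\}$, the restarted method reaches $\E F(\hat x)-F^*\le\eps$ in an expected number of iterations
\[
O\Big((n+m\log m)\,S+\big(\sqrt n+\sqrt m\log^2m\big)K\Big).
\]
In particular, for $m\le n/\log^4n$ this number is
\[
O\Big((n+\sqrt{n\kappa})\,S\Big)\quad\text{and}\quad O\Big(nS+\sqrt{nLR^2/\eps}\Big)
\]
in the strongly convex and convex cases, respectively.

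If each job may evaluate only one gradient, then unit weights give
\[
O\Big((n+m\log m)\,S+\big(\sqrt n+m^{2/3}\big)K\log n\Big).
\]
\end{theorem}

The matching lower bound holds even without delays. \citet[Theorem 8]{woodworth2016} imply the following for a universal constant $c$: if $\kappa\ge cn$ and $\Delta/\eps\ge\kappa$, then in high enough dimension every randomized algorithm needs $\Omega(\sqrt{n\kappa}\log(\Delta/\eps))$ component gradients in the worst case. An iteration delivers at most two gradients. In this regime Theorem~\ref{thm:dist} is therefore optimal up to a constant for $m\le n/\log^4n$, and up to $\log^2n$ for all $m\le n$. Since $m$ machines report $m$ times as often as one, the speedup in running time is linear throughout the first range.

\begin{proof}[Proof Sketch]
A $b$-request costs $O(b+\sqrt{mb})$ iterations and a full request costs $O(n+m\log m)$. The weights are chosen so that $C(b_\ell)/2^\ell=O(\sqrt m\,w_\ell)$. The sum over levels in \eqref{eq:cost} thus contributes $O(K\sqrt m\,\bar W^2)$, and $\bar W=O(\log m+(n/m)^{1/4})$. See Appendix~\ref{app:dist}.
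\end{proof}

\begin{remark}\label{rem:rates}
Suppose machine $j$ reports with a known probability $p_j\ge p>0$. The server can accept each of its reports with probability $p/p_j$. At a rejected report it sets aside any useful result until the next accepted one, and it hands out a dummy job. The accepted reports are i.i.d.\ uniform, and each iteration produces one with probability $mp$. Hence Theorem~\ref{thm:dist} holds with an extra factor $1/(mp)$.
\end{remark}

\section{Shared Data with General Delays}\label{sec:shared}
Theorem~\ref{thm:dist} uses the fact that some jobs finish much earlier than average. For shared data we can say how many early jobs are needed, in terms of the quantities in \eqref{eq:D}.

\begin{theorem}\label{thm:shared}
In both shared-data models, the restarted method with unit weights reaches $\E F(\hat x)-F^*\le\eps$ in expected time
\[
O\big(D(n)\,S\log n+\Lambda K\log^2n\big).
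\]
It uses no information about the delay distribution or the speeds, and it never interrupts a job.
\end{theorem}

An algorithm is \emph{zero-respecting} if every point that it submits or outputs is supported on the coordinates where some previously delivered gradient is nonzero. It may be randomized, choose indices adaptively and know the timing model. With fixed speeds it may also idle or interrupt machines. Our method is zero-respecting when $\psi=0$ and it starts at the origin.

\begin{theorem}\label{thm:lower}
Let $\kappa\ge2$ and $\Delta/\eps\ge\kappa^2(9n)^4$, and fix any delay distribution or any speeds. Consider the instances on $\ell_2$ with $\psi=0$, $L$-smooth and $\mu$-strongly convex components, and $f(0)-f(x^*)\le\Delta$. Every zero-respecting algorithm with expected error at most $\eps$ on all these instances has worst-case expected running time
\[
\Omega\Big(\Big(\frac{D(n)}{\log n}+\Lambda\sqrt\kappa\Big)\log\frac\Delta\eps\Big).
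\]
\end{theorem}

\begin{proof}[Proof Sketch]
Take the chain quadratic of \citet{nesterov2004}, and give each link to a random $1/(2b)$ fraction of the components. The average has condition number of order $1+\kappa/b$. Finding each successive link takes time $D(b)$ with probability at least $1/2$. We then maximize over $b$. Both theorems are proved in Appendix~\ref{app:shared}.
\end{proof}

The two bounds differ by a factor $\log^2n$. For $\kappa\ge n$ we have $D(n)\le\Lambda\sqrt\kappa$, so the optimal time is $\tilde\Theta(\Lambda\sqrt\kappa\log(\Delta/\eps))$. In this regime random delays are free, up to logarithms, exactly when $D(b)=\tilde O(\sqrt{nb})$ for all $b\le n$. Three examples follow from \eqref{eq:D}.
\begin{itemize}
\item A constant delay $m$ has $D(b)=m+b-1$ and $\Lambda\asymp m+\sqrt n$.
\item A geometric delay with mean $m$, or a uniform delay on $[m]$, has $D(b)\asymp b+\sqrt{mb}$ and $\Lambda\asymp\sqrt m+\sqrt n$.
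\item With $n$ machines and $\tau_j=\sqrt j$, we have $D(b)\asymp\sqrt b$ for $b\le n$, so $\Lambda\asymp1$. For $\kappa\ge n$ the whole sum is then minimized, up to logarithms, in the time that the fastest machine needs for a single function.
\end{itemize}

\section{Discussion}
With two gradients per message, memoryless delays do not change the complexity of smooth convex finite sums, even with nearly one machine per function. For shared data, the cost of a delay distribution is determined by its lower tail through $\Lambda$.

Several questions remain. We do not know whether the $\log^2n$ gaps can be closed. With one gradient per message and $m>n^{3/4}$, we do not know whether the term $m^{2/3}\sqrt\kappa$ is necessary. Theorem~\ref{thm:lower} covers only zero-respecting algorithms, unlike the lower bound used in Section~\ref{sec:dist}. Finally, for partitioned data our proof needs memorylessness to make the batches unbiased, so other work-time distributions would require a new argument.

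\appendix
\section{Proof of Theorem~\ref{thm:run}}\label{app:run}
\begin{proof}
Write $W=W_H$ and recall $\cB,\cZ$ from \eqref{eq:BZ}. Gradients and proximal maps are Lipschitz, so all iterates are square integrable by induction.

For fixed $\ell\le H$, the steps with $\nu(t)\ge\ell$ are the multiples of $2^\ell$, and $T$ is one of them. Hence every real sequence $a_0,\dots,a_T$ satisfies
\begin{equation}\label{eq:tel}
\sum_{t=1}^T\sum_{\ell=0}^{\nu(t)}w_\ell(a_{t-2^\ell}-a_t)=W(a_0-a_T).
\end{equation}

\paragraph{The query points.}
The definition of $x_t$ gives $x_t-z_t=\alpha\sum_{\ell\le\nu(t)}w_\ell(x_{t-2^\ell}-x_t)$. By convexity of $f$ and the definition of $B$,
\begin{align*}
f(x_t)-f(x^*)&\le\ip{\nabla f(x_t)}{x_t-z_t}+\ip{\nabla f(x_t)}{z_t-x^*}\\
&=\alpha\sum_{\ell\le\nu(t)}w_\ell\big(f(x_{t-2^\ell})-f(x_t)-B(x_{t-2^\ell},x_t)\big)+\ip{\nabla f(x_t)}{z_t-x^*}.
\end{align*}
Jensen's inequality gives $\psi(x_t)\le\psi(z_t)+\alpha\sum_{\ell\le\nu(t)}w_\ell(\psi(x_{t-2^\ell})-\psi(x_t))$. Add these two inequalities, sum over $t$, and use \eqref{eq:tel} and $F(x_T)\ge F^*$. With $e_t:=g_t-\nabla f(x_t)$ we obtain
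\begin{align}
\sum_{t=1}^T(F(x_t)-F^*)\le{}&\alpha W(F(x_0)-F^*)-\alpha\cB\nonumber\\
&+\underbrace{\sum_{t=1}^T\big(\ip{g_t}{z_t-x^*}+\psi(z_t)-\psi(x^*)\big)}_{\mathrm{(A)}}
+\underbrace{\sum_{t=1}^T\ip{e_t}{x^*-z_t}}_{\mathrm{(B)}}.\label{eq:main}
\end{align}

\paragraph{The sampling errors.}
Let $\cI=\{s\in[T]:\nu(s)<H\}$. For $s\in\cI$ put
\[
\xi_s=v_s-\big(\nabla f(x_s)-\nabla f(x_{\pi(s)})\big),\qquad I_s=\{s,s+1,\dots,s+2^{\nu(s)}-1\}\subseteq\cI .
\]
Both $z_s$ and $x_s$ are determined before the request of step $s$. The $\xi_s$ are therefore martingale differences, and $\E\ip{\xi_s}{x^*-z_s}=0$.

We have $e_t=0$ when $2^H$ divides $t$, and $e_t=e_{\pi(t)}+\xi_t$ otherwise. The map $\pi$ clears the lowest nonzero binary digit. So $s\in\cI$ belongs to the path $t,\pi(t),\pi(\pi(t)),\dots$ exactly when $t\in I_s$, and
\begin{equation}\label{eq:e}
e_t=\sum_{s\in\cI:\ t\in I_s}\xi_s .
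\end{equation}
By Definition~\ref{def:req} and \eqref{eq:coco}, $\E\|\xi_s\|^2\le2L\,\E B(x_{\pi(s)},x_s)/q_{\nu(s)}^2$. Since $2^\ell/q_\ell=w_\ell$,
\begin{equation}\label{eq:var}
\sum_{s\in\cI}2^{\nu(s)}q_{\nu(s)}\E\|\xi_s\|^2\le2L\sum_{s\in\cI}w_{\nu(s)}\E B(x_{\pi(s)},x_s)\le2L\,\E\cB .
\end{equation}
Also, \eqref{eq:w} gives $q_0=1$ and $q_{\ell+1}\ge\frac32q_\ell$. Thus $q_\ell\ge1$ and $\sum_{j<\ell}q_j\le2q_\ell$.

\paragraph{Bounding (A).}
Let $\tilde g_t=2g_{t-1}-g_{t-2}$. The optimality condition for $z_t$ gives
\begin{align*}
\ip{\tilde g_t}{z_t-x^*}+\psi(z_t)-\psi(x^*)&\le\beta\sum_{\ell\le\nu(t)}w_\ell\ip{z_t-z_{t-2^\ell}}{x^*-z_t}\\
&=\frac\beta2\sum_{\ell\le\nu(t)}w_\ell\big(\|z_{t-2^\ell}-x^*\|^2-\|z_t-x^*\|^2-\|z_t-z_{t-2^\ell}\|^2\big).
\end{align*}
By \eqref{eq:tel}, the right-hand sides sum to $\frac{\beta W}2(\|x_0-x^*\|^2-\|z_T-x^*\|^2)-\frac\beta2\cZ$.

Put $d_t=g_t-g_{t-1}$, so that $d_0=0$ and $g_t-\tilde g_t=d_t-d_{t-1}$. Summation by parts, Young's inequality and $w_0=1$ give
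\begin{align*}
\sum_{t=1}^T\ip{g_t-\tilde g_t}{z_t-x^*}&=\ip{d_T}{z_T-x^*}+\sum_{t=1}^{T-1}\ip{d_t}{z_t-z_{t+1}}\\
&\le\frac1\beta\sum_{t=1}^T\|d_t\|^2+\frac\beta4\|z_T-x^*\|^2+\frac\beta4\cZ .
\end{align*}
By \eqref{eq:coco}, $\|d_t\|^2\le4L\,B(x_{t-1},x_t)+2\|e_t-e_{t-1}\|^2$. Each $I_s$ is an interval, so by \eqref{eq:e} each $\xi_s$ occurs in $e_t-e_{t-1}$ for at most two values of $t$, with coefficient $\pm1$. Orthogonality of martingale differences and \eqref{eq:var} yield
\[
\sum_{t=1}^T\E\|e_t-e_{t-1}\|^2\le2\sum_{s\in\cI}\E\|\xi_s\|^2\le4L\,\E\cB .
\]
Hence $\sum_t\E\|d_t\|^2\le12L\,\E\cB$. As $W\ge1$, the terms in $\|z_T-x^*\|^2$ have a nonpositive sum, and
\begin{equation}\label{eq:A}
\E\,\mathrm{(A)}\le\frac{\beta W}2\|x_0-x^*\|^2-\frac\beta4\E\cZ+\frac{12L}\beta\E\cB .
\end{equation}

\paragraph{Bounding (B).}
Fix $s\in\cI$. For $t\in I_s$, the difference $z_t-z_s$ is the sum of $z_r-z_{\pi(r)}$ over those $r\in I_s\setminus\{s\}$ with $t\in I_r$. Each $r\in I_s$ has $I_r\subseteq I_s$ and $|I_r|=2^{\nu(r)}$. Therefore
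\[
\sum_{t\in I_s}(x^*-z_t)=2^{\nu(s)}(x^*-z_s)-\sum_{r\in I_s\setminus\{s\}}2^{\nu(r)}(z_r-z_{\pi(r)}).
\]
Take the inner product with $\xi_s$ and sum over $s$. By \eqref{eq:e} the left side becomes (B). Moreover, $\sum_{s:\,r\in I_s\setminus\{s\}}\xi_s=e_r-\xi_r=e_{\pi(r)}$. This gives
\[
\mathrm{(B)}=\sum_{s\in\cI}2^{\nu(s)}\ip{\xi_s}{x^*-z_s}-\sum_{r\in\cI}2^{\nu(r)}\ip{e_{\pi(r)}}{z_r-z_{\pi(r)}} .
\]
The first sum has mean zero. For a term of the second sum with $\nu(r)=j$, Young's inequality and $4^j/w_j=2^jq_j$ give
\[
2^j\big|\ip{e_{\pi(r)}}{z_r-z_{\pi(r)}}\big|\le\frac{\beta w_j}4\|z_r-z_{\pi(r)}\|^2+\frac{2^jq_j}\beta\|e_{\pi(r)}\|^2 .
\]
By orthogonality, $\E\|e_{\pi(r)}\|^2=\sum_{s:\,r\in I_s\setminus\{s\}}\E\|\xi_s\|^2$. If $\nu(s)=\ell$, then $I_s\setminus\{s\}$ consists of $2^{\ell-j-1}$ steps of level $j$ for each $j<\ell$. The total coefficient of $\E\|\xi_s\|^2$ is thus
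\[
\frac1\beta\sum_{j<\ell}2^{\ell-j-1}\,2^jq_j\le\frac{2^\ell q_\ell}\beta .
\]
Using \eqref{eq:var} we conclude that
\begin{equation}\label{eq:B}
\E\,\mathrm{(B)}\le\frac\beta4\E\cZ+\frac{2L}\beta\E\cB .
\end{equation}

\paragraph{Final Bound.}
Insert \eqref{eq:A} and \eqref{eq:B} into the expectation of \eqref{eq:main}. The terms in $\cZ$ cancel. The coefficient of $\E\cB\ge0$ is $14L/\beta-\alpha\le0$. Dividing by $T$ and using the convexity of $F$ proves the theorem.
\end{proof}

\section{Proof of Theorem~\ref{thm:cost}}\label{app:cost}
\begin{proof}
Suppose stage $s$ starts from $x_0$ with $\E F(x_0)-F^*\le\delta_s$, which is true for $s=1$. Then $\frac12\E\|x_0-x^*\|^2\le\kappa_s\delta_s/L$. In the strongly convex case this follows from $F(x)-F^*\ge\frac\mu2\|x-x^*\|^2$. In the convex case it follows from the definition of $\kappa_s$.

We have $\alpha\beta=16L$ and $W_H\le\bar W$, and $2^H$ divides $T$. Theorem~\ref{thm:run}, applied conditionally on $x_0$, bounds the expected excess loss after the stage by $8\bar W\sqrt{\kappa_s}\,\delta_s/T\le\delta_s/2$. After $S$ stages it is at most $\eps$.

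Next, $\sum_{s\le S}\sqrt{\kappa_s}\le K$. This is immediate in the strongly convex case. In the convex case $\delta_S>\eps$, so the sum is at most $(1-2^{-1/2})^{-1}\sqrt{LR^2/(2\eps)}\le K$.

A stage with $T=1$ makes two full requests and no others. In any other stage $T\le32\bar W\sqrt{\kappa_s}$. Such a stage makes $T/2^{\ell+1}$ requests at each level $\ell<H$, and $1+T/2^H\le2+T/2^{\bar H}$ full requests. Summing over the stages gives the stated counts. The sequence of request sizes is deterministic, so \eqref{eq:cost} follows by linearity of expectation.
\end{proof}

\section{Proof of Theorem~\ref{thm:dist}}\label{app:dist}
We first bound the cost of a request.

\begin{lemma}\label{lem:req}
Let $a=2$ if a job evaluates two gradients, and $a=3$ if it evaluates one. Conditionally on the past, a $b$-request can be served in $O(b+m^{1-1/a}b^{1/a})$ expected iterations, and a full request in $O(n+m\log m)$.
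\end{lemma}

\begin{proof}
Each request begins at the iteration after the previous one ends. The reports made during it are therefore i.i.d.\ uniform and independent of the past. Results of jobs issued earlier are discarded.

\paragraph{Small batches.}
Let $b^\circ=\max\{1,\lfloor m/8\rfloor\}$ and suppose $b\le b^\circ$. Put $u_i=\nabla f_i(x)-\nabla f_i(x')$. For each machine $j$, draw an index $i_j$ uniformly from its components, independently of everything else. At its first report the machine starts computing $u_{i_j}$, in one job or in two consecutive jobs. The result is complete at its $a$-th report, and any later jobs are dummies. Stop when $b$ machines have reported $a$ times, and return the average $v$ of their results.

By symmetry, these machines are a uniform sample without replacement from $[m]$, independent of the $i_j$. Let $\bar u$ be the mean of all the $u_i$, and $\bar u_j$ their mean on machine $j$. Each sampled result has mean $\bar u$ and variance at most $\frac1n\sum_i\|u_i\|^2$. Since $\sum_j(\bar u_j-\bar u)=0$, the covariance of two different results is
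\[
\frac1{m(m-1)}\sum_{j\ne j'}\ip{\bar u_j-\bar u}{\bar u_{j'}-\bar u}=-\frac1{m(m-1)}\sum_j\|\bar u_j-\bar u\|^2\le0 .
\]
So $v$ satisfies Definition~\ref{def:req}.

We now bound the duration. If $m<8$, then $b=1$ and some machine reports $a$ times within $15$ iterations. Otherwise let $\rho=(b/m)^{1/a}\le\frac12$ and $r_k=\lceil m\rho^k\rceil$, so that $r_0=m$ and $r_a=b$. Set $M_0=[m]$ and split time into $a$ consecutive phases. Phase $k$ ends when $r_k$ distinct members of $M_{k-1}$ have reported during it, and these members form $M_k$. The request is complete by the end of phase $a$. The expected length of phase $k$ is
\[
\sum_{h=0}^{r_k-1}\frac m{r_{k-1}-h}\le\frac{m\,r_k}{r_{k-1}-r_k+1}\le\frac{m\cdot2m\rho^k}{m\rho^{k-1}(1-\rho)}\le4m\rho ,
\]
where we used $m\rho^k\ge1$. The total is at most $4a\,m^{1-1/a}b^{1/a}$.

\paragraph{Large batches.}
For $b>b^\circ$, average the outputs of $\lceil b/b^\circ\rceil$ consecutive $b^\circ$-requests. They are independent, so Definition~\ref{def:req} holds. Each takes $O(m)=O(b^\circ)$ expected iterations, for a total of $O(b)$.

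\paragraph{Full requests.}
Each machine goes through its components in order, so it suffices that every machine reports $n/m+1$ times. For $k\ge4n$ we have $k/(2m)\ge n/m+1$. By the Chernoff and union bounds, the request is unfinished after $k\ge4n$ iterations with probability at most $\min\{1,me^{-k/(8m)}\}$. Summing over $k$ gives an expected duration of $O(n+m\log m)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dist}]
The weights are nondecreasing, with $w_0=1$ and $w_{\ell+1}/w_\ell\le4^{1/6}<\frac43$. So \eqref{eq:w} holds.

\paragraph{Bounding $\bar W$.}
At most $1+\log_4m$ levels have $w_\ell=1$. On the remaining levels the weights grow geometrically and $q_\ell=\sqrt m\,w_\ell^2$. Minimality of $\bar H$ gives $q_{\bar H}\le2q_{\bar H-1}<2\sqrt n$, and hence $w_{\bar H}\le\sqrt2(n/m)^{1/4}$. Therefore
\[
\bar W=O\big(\log m+(n/m)^{1/4}\big).
\]

\paragraph{Bounding the request costs.}
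For every $\ell$ we have $w_\ell\ge1$ and $w_\ell^3\ge2^\ell/\sqrt m$. Thus
\[
\frac{q_\ell^2}{2^\ell}=\frac{2^\ell}{w_\ell^2}\le\sqrt m\,w_\ell,\qquad
\frac{\sqrt m\,q_\ell}{2^\ell}=\frac{\sqrt m}{w_\ell}\le\sqrt m\,w_\ell .
\]
Since $b_\ell\le2q_\ell^2$, Lemma~\ref{lem:req} with $a=2$ gives $C(b_\ell)/2^\ell=O(\sqrt m\,w_\ell)$. Also $n\le q_{\bar H}^2$ and $2^{\bar H}\ge q_{\bar H}\ge\sqrt m$, so $\Cfull/2^{\bar H}=O(\sqrt m\,(w_{\bar H}+\log m))$.

\paragraph{Final Bound.}
The first term of \eqref{eq:cost} is $O((n+m\log m)S)$. The second is
\[
O\big(K\sqrt m\,\bar W(\bar W+\log m)\big)=O\big(K(\sqrt n+\sqrt m\log^2m)\big).
\]

For one gradient per job, take $w_\ell\equiv1$. Then $\bar W=O(\log n)$ and $\sqrt n\le2^{\bar H}<2\sqrt n$. Lemma~\ref{lem:req} with $a=3$ bounds the bracket in \eqref{eq:cost} by a constant times
\[
\sum_{\ell<\bar H}\big(2^\ell+m^{2/3}2^{-\ell/3}\big)+\sqrt n+\sqrt m\log m=O(\sqrt n+m^{2/3}).\qedhere
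\]
\end{proof}

\section{Proofs for Shared Data}\label{app:shared}
\subsection{Proof of Theorem~\ref{thm:shared}}
\begin{proof}
During a request, each new job receives the requested points and an independent uniform index. Results of older jobs are discarded. Durations are independent of indices, so the indices are i.i.d.\ uniform in order of delivery. The average of the first $b$ gradient differences therefore satisfies Definition~\ref{def:req}.

We claim that, conditionally on the past, $b$ new jobs are delivered in expected time at most $6D(b)$.

With fixed speeds, each machine with $\tau_j\le D(b)$ finishes its current job within time $D(b)$. It then completes $\lfloor D(b)/\tau_j\rfloor$ new jobs within another $D(b)$. This gives $N(D(b))\ge b$ jobs in total.

With random delays, split time into windows of length $2D(b)$. Let $X$ count the jobs that start in a given window and are delivered by its end. It is a sum of independent indicators with mean $M=N(2D(b))\ge2b$. Cantelli's inequality gives $\Pr(X<b)\le M/(M+M^2/4)\le2/3$. The counts of different windows are independent, so at most three windows are needed in expectation. This proves the claim.

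A full request runs until every index has been seen. The number of deliveries needed is independent of the durations and has mean at most $n(1+\ln n)$. Applying the claim to successive blocks of $n$ new jobs gives $\Cfull=O(D(n)\log n)$.

For unit weights, $b_\ell=4^\ell<n$ when $\ell<\bar H$, so $C(b_\ell)/2^\ell\le6\Lambda$. Also $2^{\bar H}\ge\sqrt n$, so $\Cfull/2^{\bar H}=O(\Lambda\log n)$. Since $\bar W=\bar H+1=O(\log n)$, the theorem follows from \eqref{eq:cost}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Fix an integer $1\le b\le n/2$.

\paragraph{The instance.}
Choose disjoint sets $G_1,\dots,G_{2b}\subseteq[n]$, each of size $\lfloor n/(2b)\rfloor$. Let $\sigma_1,\sigma_2,\dots$ be i.i.d.\ uniform on $[2b]$. Write $x(k)$ for the $k$-th coordinate of $x\in\ell_2$, and let $x(0):=\zeta>0$ be a constant. Define
\[
f_i(x)=\frac\mu2\|x\|^2+\frac{L-\mu}8\sum_{k\ge1}\mathbf 1\{i\in G_{\sigma_k}\}\big(x(k)-x(k-1)\big)^2 .
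\]
We call the $k$-th summand \emph{link} $k$. The Hessian of $\sum_k(x(k)-x(k-1))^2$ has norm at most $8$, so each $f_i$ is $L$-smooth and $\mu$-strongly convex. The average does not depend on $\sigma$:
\[
f(x)=\frac\mu2\|x\|^2+\frac c2\sum_{k\ge1}\big(x(k)-x(k-1)\big)^2,\qquad
c=\frac{L-\mu}{4n}\Big\lfloor\frac n{2b}\Big\rfloor\ge\frac L{32b}.
\]
Setting the gradient to zero gives $x^*(k)=\zeta e^{-\theta k}$, where $\theta>0$ solves $2\cosh\theta-2=\mu/c$. We have $\theta^2\le\mu/c\le32b/\kappa$ and $e^\theta\le2+\mu/c\le9n$, so
\begin{equation}\label{eq:theta}
\theta\le\min\big\{6\sqrt{b/\kappa},\ \ln(9n)\big\}.
\end{equation}
Choose $\zeta$ so that $f(0)-f(x^*)=\Delta$. Then $\Delta\le\frac L2\|x^*\|^2$, and every $x$ supported on $[k]$ satisfies
\begin{equation}\label{eq:tail}
f(x)-f(x^*)\ge\frac\mu2e^{-2\theta k}\|x^*\|^2\ge\frac\Delta\kappa e^{-2\theta k}.
\end{equation}

\paragraph{The time to find a link.}
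Let $t_0=0$. Let $t_k$ be the first time at which a gradient not supported on $[k-1]$ is delivered, with $t_k=\infty$ if this does not happen by the time the algorithm halts. All points submitted before $t_k$ are supported on $[k-1]$. At such a point the links after $k$ contribute nothing to the gradient. Link $k$ contributes only if $i\in G_{\sigma_k}$ and $x(k-1)\ne0$, and the second condition forces the job to start no earlier than $t_{k-1}$.

Consider an auxiliary run with the same random seed and the same durations, in which links $k,k+1,\dots$ are deleted. This run is independent of $\sigma_k$. It coincides with the true run until the first delivery to which link $k$ contributes, and that delivery occurs at time $t_k>t_{k-1}$.

Condition on $\sigma_1,\dots,\sigma_{k-1}$, the seed, and the history up to $t_{k-1}<\infty$. In the auxiliary run, consider the jobs that start no earlier than $t_{k-1}$ and are delivered strictly before $t_{k-1}+D(b)$. By \eqref{eq:D}, their expected number is less than $b$ in both timing models. Each has its index in $G_{\sigma_k}$ with probability at most $1/(2b)$. Call link $k$ \emph{slow} if $t_k\ge t_{k-1}+D(b)$. By the union bound, link $k$ is slow with conditional probability at least $1/2$.

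\paragraph{Final Bound.}
Let $\mathsf T$ be the running time, and let $J=\max\{k:t_k<\infty\}$. We may assume $\E\mathsf T<\infty$, where expectations now include $\sigma$. At most $\mathsf T/D(b)+1$ of the links $1,\dots,J+1$ are slow. Hence
\[
\tfrac12\E[J+1]=\tfrac12\sum_{k\ge1}\Pr(t_{k-1}<\infty)\le\E\mathsf T/D(b)+1 .
\]
The output is supported on $[J]$. By \eqref{eq:tail} and Jensen's inequality,
\[
\eps\ge\frac\Delta\kappa e^{-2\theta\E J}\ge\frac\Delta\kappa\exp\big(-2\theta-4\theta\,\E\mathsf T/D(b)\big).
\]
The assumption on $\Delta/\eps$ and \eqref{eq:theta} give $\ln\kappa+2\theta\le\frac12\ln(\Delta/\eps)$. Therefore
\[
\E\mathsf T\ge\frac{D(b)}{8\theta}\ln\frac\Delta\eps\ge\max\Big\{\frac{D(b)\sqrt\kappa}{48\sqrt b},\ \frac{D(b)}{8\ln(9n)}\Big\}\ln\frac\Delta\eps .
\]
The worst-case expected time is at least this average over $\sigma$, for every $b\le n/2$. Finally, every $b'$ with $n/2<b'\le n$ satisfies $D(b')\le3D(\lfloor n/2\rfloor)$. Maximizing over $b$ thus yields both $\Lambda\sqrt\kappa$ and $D(n)/\log n$ up to constant factors.
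\end{proof}

\end{document}
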